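# The e/(e−1) Barrier for Team Orienteering Problems in Planar Graphs and in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Team Orienteering Arc Routing Problem (TOARP) and the Team Orienteering Problem (TOP), in which several vehicles with the same start, the same end and the same length budget collect profits from arcs or from nodes. For inputs with numbers written in binary, we prove the following: (i) Approximating the TOARP within any constant smaller than $e/(e-1)$ is NP-hard, both in undirected grid graphs with a single depot and in planar acyclic graphs. (ii) The same holds for the TOP with unit profits in the Euclidean plane, with distinct start and end points. (iii) In each of these settings, approximating within any constant the number of vehicles needed to collect all the profit is NP-hard. In planar acyclic graphs and in the plane the bound $e/(e-1)$ is tight, since the greedy algorithm attains it up to $\epsilon$ (with a randomized subroutine in the plane).

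**Keywords:** Arc Orienteering Problem, Team Orienteering Problem, Planar Graphs, Hardness of Approximation, Maximum Coverage.

## 1 Introduction

The Arc Orienteering Problem (AOP) of Souffriau et al. [18] asks for a walk from a node $s$ to a node $l$, of length at most $B$, whose distinct arcs carry the largest total profit. When the profits lie on the nodes, the problem is the Orienteering Problem (OP). Asking for $K$ such walks, with every profit still counted once, gives the Team Orienteering Arc Routing Problem (TOARP) [1] and the Team Orienteering Problem (TOP) [4].

The team problems model a tourist who stays for several days, or a fleet that serves the streets of a town during one shift. Their instances are usually road networks or sets of points on a map. Such instances often admit approximation schemes, and the OP in the Euclidean plane is an example [6, 11].

Gavalas et al. [10] gave the first approximation algorithms for the AOP and pointed out how little had been written on the TOARP. The standard way to pass from one route to many is greedy: find a good route, erase the profit that it collects, and repeat. This method treats routes as arbitrary sets, and it guarantees only the ratio $e/(e-1)\approx1.582$ even when every route is chosen optimally. It makes no use of the geometry, or of the fact that all vehicles are alike.

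In this paper we prove that neither feature allows a better ratio, unless P = NP. In the following results all vehicles have the same $s$, $l$ and $B$, and numbers are written in binary.

- It is NP-hard to approximate the TOARP within $e/(e-1)-\epsilon$, with profits in $\{0,1\}$,
  - in undirected grid graphs with $s=l$;
  - in planar directed acyclic graphs, where the greedy algorithm has ratio $e/(e-1)+\epsilon$.
- It is NP-hard to approximate the TOP within $e/(e-1)-\epsilon$ in the Euclidean plane, with unit profits and $s\ne l$. Here too the greedy algorithm, with a randomized subroutine, has ratio $e/(e-1)+\epsilon$.
- The bounds extend to larger fleets. Even if $K$ vehicles can collect everything, it is NP-hard to collect a fraction $1-e^{-\mu}+\epsilon$ with $\mu K$ vehicles. Hence, in all three settings, the smallest fleet that collects everything has no constant-factor approximation unless P = NP.

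These reductions use lengths of exponential range. If the vehicles may have a constant number of different budgets, we also obtain the bound $e/(e-1)-\epsilon$ in grid graphs with polynomially bounded lengths. We do not prove a matching upper bound for undirected planar graphs.

The proof has two main steps. First, we encode a hard instance of Maximum Coverage by points and axis-parallel rectangles of constantly many shapes. The name of each set is split between the two coordinates, so that only rectangles of one shape determine it. Second, we make identical vehicles behave as if they had different types, one for each shape. We line up many copies of the point set at decreasing scales. The detours that a vehicle can afford in one copy then depend on how many further copies it will visit.

Section 2 reviews related work, and Section 3 gives the definitions and the upper bounds. Sections 4 and 5 carry out the two steps above. Section 6 applies them to planar graphs and Section 7 to the Euclidean plane.

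## 2 Related work

Blum et al. [2] gave a constant-factor approximation for the rooted OP, proved that it is APX-hard, and analyzed the greedy extension to several routes. Chekuri et al. [5] obtained the ratio $2+\epsilon$ in undirected graphs, from which Gavalas et al. [10] derived the ratio $6+\epsilon+o(1)$ for the undirected AOP. Zhao and Xiao [19] recently gave a constant ratio for the directed OP. They also proved lower bounds for one vehicle with time windows, by playing nested time intervals against a tree metric. Our instances have no time windows, but they also combine two hierarchies. In Euclidean space, Chen and Har-Peled [6] and Gottlieb et al. [11] gave approximation schemes for the OP. We know of no earlier result that excludes an approximation scheme for the team problems in planar graphs or in the plane.

Minimizing the number of routes that visit all clients is known as distance-constrained vehicle routing. Nagarajan and Ravi [14] gave a logarithmic ratio in general metrics and the ratio 2 in trees. Friggstad and Swamy [9] obtained the ratio $O(\log B/\log\log B)$ for integer lengths, and described the existence of a constant ratio as a long-standing open problem.

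Feige [8] proved that $e/(e-1)$ is the threshold for Maximum Coverage, and Lemma 2 below is a variant of his reduction. For covering points by axis-parallel rectangles, Chan and Grant [3] proved APX-hardness. Pach and Tardos [15] used rectangles of graded shapes, described by digits, to prove lower bounds for $\epsilon$-nets. We use rectangles of this kind and analyze them with the dense model theorem of Green and Tao [13]. The minimax proof of that theorem, which we include, is due to Gowers [12] and Reingold et al. [17]; see Zhao [20] for cut norms. We also use the standard discrepancy bound for the inner product function [7].

## 3 The Team Orienteering Problems

An instance of the TOARP consists of a directed or undirected graph with a non-negative rational length and profit on every arc, nodes $s$ and $l$, a budget $B$ and an integer $K$. A *route* is an $s$–$l$ walk of length at most $B$. The goal is to choose $K$ routes that maximize the total profit of the arcs traversed by at least one of them. The version in [1] also allows mandatory arcs, and our instances have none.

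An instance of the *Euclidean TOP* consists of finitely many points of profit 1 in the plane, together with $s,l,B$ and $K$. All coordinates are rational. A route is a polygonal path from $s$ to $l$ of Euclidean length at most $B$.

We first record the upper bounds, which follow from known techniques.

**Theorem 1.** *Fix $\epsilon>0$. For the TOARP in directed acyclic graphs, one can find $j$ routes of total profit at least $(1-\epsilon)(1-e^{-j/K})\mathrm{OPT}$ in time polynomial in $j$ and the input size. For the Euclidean TOP, a randomized algorithm in the usual real-number model does the same with high probability.*

*Proof.* Suppose that we can find one route with at least $1-\epsilon$ times the best possible profit. Then each greedy step closes at least a fraction $(1-\epsilon)/K$ of the gap to OPT. After $j$ steps the profit is at least $(1-e^{-(1-\epsilon)j/K})\mathrm{OPT}$, and the stated bound follows by concavity.

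In an acyclic graph no route repeats an arc. Delete the arcs that lie on no route, and let $m$ arcs of maximum profit $p_{\max}$ remain. Round the profits down to multiples of $\epsilon p_{\max}/m$. Dynamic programming finds a shortest path from $s$ for every end node and every rounded profit, and this gives the required route.

In the plane, the *excess* of a family of paths is its total length minus the sum of the distances between the two ends of each path. We use the following result of [11]. For fixed $m$ and $\delta$, given $m$ pairs of endpoints and a number $k$, a randomized polynomial-time algorithm finds paths that join the pairs and together visit $k$ points. With constant probability, their length exceeds the minimum by at most $\delta$ times the excess of a shortest such family.

We argue as in [6, 11]. Let $m=\lceil1/\epsilon\rceil$, and let a best route visit $k\ge m$ points; smaller cases are solved by enumeration. Cut it at $m-1$ points into pieces with at most $k/m$ inner points each. Straightening the piece of largest excess loses at most $k/m$ points and saves at least a fraction $1/m$ of the total excess. So the algorithm, run with $\delta=1/m$ and target $\lceil k-k/m\rceil$, stays within the budget. We try all cut points and all $k$, and repeat to reduce the failure probability. $\square$

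We say that a class of instances has the *coverage gap* if, for every $\epsilon>0$, it is NP-hard to distinguish the following two cases within the class.

- **Yes:** some $K$ routes collect all the profit.
- **No:** for every $\mu\ge0$, any family of at most $\mu K$ routes misses at least a fraction $e^{-\mu}-\epsilon$ of the total profit.

Taking $\mu=1$ shows that it is then NP-hard to approximate the optimum within any constant smaller than $e/(e-1)$.

## 4 Covering Points with Rectangles

Fix $\epsilon\in(0,1)$ and put $T=\ln(1/\epsilon)$. Expectations are uniform unless stated otherwise. We begin with the form of Feige's theorem that we need.

**Lemma 2.** *There is a constant $H\ge4$, depending on $\epsilon$, for which the following is NP-hard. Given an integer $k\ge1$, disjoint vertex sets $V_1,\dots,V_H$ and a multiset $\mathcal E$ of hyperedges $\omega\in V_1\times\dots\times V_H$, distinguish between these cases.*

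- *Yes: some set with exactly $k$ vertices in each $V_h$ meets every hyperedge.*
- *No: every function $g:\bigcup_hV_h\to[0,1]$ satisfies*
$$\mathbb E_{\omega\in\mathcal E}\prod_{h=1}^H\bigl(1-g(\omega_h)\bigr)\ \ge\ \exp\Bigl(-\frac1{Hk}\sum_vg(v)\Bigr)-\epsilon .$$

*Proof.* A Label Cover instance is a biregular bipartite graph with sides $U,Y$ and a map $\pi_{uy}:\Sigma_U\to\Sigma_Y$ for each edge. A labeling $\sigma$ satisfies the edge $uy$ if $\pi_{uy}(\sigma(u))=\sigma(y)$. For every $\gamma>0$ there are constant alphabets for which it is NP-hard to tell whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\gamma$ of them [8, 16].

Take $|\Sigma_U|$ disjoint copies of the instance, with $\Sigma_U$ renamed by its cyclic shifts. In the satisfiable case, some satisfying labeling then uses every label of $\Sigma_U$ exactly $k=|U|/|\Sigma_U|$ times. Choose integers $q\ge4$ and $r$, and then $\gamma$, so that each of $1/(q-1)$, $Tq/r$ and $q^2r^2\gamma$ is at most $\epsilon/4$.

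There is one part for each pair $(j,c)\in[q]\times\Sigma_U$, so $H=q|\Sigma_U|$ and $Hk=q|U|$. This part contains a *regular* vertex $(j,c,u)$ for each $u\in U$. There is a hyperedge for each choice of $y\in Y$, neighbors $u_1,\dots,u_q$ of $y$ (not necessarily distinct), and a map $z:\Sigma_Y\to[q]$. Its vertex in part $(j,c)$ is $(j,c,u_j)$ if $z(\pi_{u_jy}(c))=j$, and is a new *private* vertex otherwise. We repeat all hyperedges equally often, with new private vertices, until $|\mathcal E|\ge4THk/\epsilon$.

If $\sigma$ satisfies all edges, choose all vertices $(j,\sigma(u),u)$. Every hyperedge contains the chosen vertex with $j=z(\sigma(y))$ and $u=u_j$.

In the other case, consider first a set $C$ of $\mu Hk$ vertices. We show that it misses a fraction $e^{-\mu}-\epsilon$ of the hyperedges, and for this we may assume $\mu\le T$. The private vertices of $C$ meet at most a fraction $\epsilon/4$. Let $C_{j,u}=\{c:(j,c,u)\in C\}$. For a random hyperedge, the sum $S=\sum_j|C_{j,u_j}|$ has mean at most $\mu q$. Hence $\Pr[S>r]\le\epsilon/4$.

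Fix $j\ne j'$. Label each $u$ by a random member of $C_{j,u}$. For each $y$, choose a random neighbor $u'$ and label $y$ by the image of a random member of $C_{j',u'}$. Use arbitrary labels when these sets are empty. This labeling satisfies at most a fraction $\gamma$ of the edges. Therefore the probability that $S\le r$ and that $\pi_{u_jy}(C_{j,u_j})$ meets $\pi_{u_{j'}y}(C_{j',u_{j'}})$ is at most $r^2\gamma$.

The $q$ images are thus pairwise disjoint with probability at least $1-\epsilon/2$. When they are, a random $z$ gives a hyperedge without regular vertices of $C$ with probability at least $(1-1/q)^S$. By convexity,
$$\mathbb E(1-1/q)^S\ge(1-1/q)^{\mu q}\ge e^{-\mu-\mu/(q-1)}\ge e^{-\mu}-\epsilon/4 .$$
This proves the claim for sets. For a function $g$, put each vertex $v$ in $C$ independently with probability $g(v)$, and use convexity again. $\square$

For a finite set $\Gamma$ and a function $\varphi:\Gamma^2\to\mathbb R$, define
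$$\|\varphi\|=\max_{u,w:\Gamma\to[-1,1]}\ \mathbb E_{\alpha,\beta}\,\varphi(\alpha,\beta)u(\alpha)w(\beta).$$
The next lemma is the dense model theorem for this norm.

**Lemma 3.** *For every $\eta>0$ there is $\delta>0$, independent of $\Gamma$, with the following property. Let $\nu:\Gamma^2\to\mathbb R_{\ge0}$ have mean 1 and satisfy $\|\nu-1\|\le\delta$. Then for every $f:\Gamma^2\to[0,1]$ there is $g:\Gamma^2\to[0,1]$ with $\|\nu f-g\|\le\eta$ and $\mathbb Eg\le\mathbb E\nu f$.*

*Proof.* Let $\Psi$ be the convex hull of the functions $u(\alpha)w(\beta)$ above. It contains the constant 1 and is closed under pointwise products. Write $\psi^+=\max(\psi,0)$. The minimax theorem gives
$$\min_{0\le g\le1}\|\nu f-g\|=\max_{\psi\in\Psi}\bigl(\mathbb E\nu f\psi-\mathbb E\psi^+\bigr)\le\max_{\psi\in\Psi}\mathbb E(\nu-1)\psi^+ .$$
Choose a polynomial $\sum_jc_jx^j$ within $\eta/8$ of $x^+$ on $[-1,1]$. Since $\psi^j\in\Psi$ and $\mathbb E|\nu-1|\le2$, the right-hand side is at most $\delta\sum_j|c_j|+\eta/4$. This is at most $\eta/2$ for small $\delta$.

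The minimizer $g$ has $\mathbb Eg\le\mathbb E\nu f+\eta/2$. If its mean exceeds $\mathbb E\nu f$, scale it down to that mean. This changes it by at most $\eta/2$ in norm. $\square$

We now build a point set from an instance of Lemma 2. Put $\eta=\epsilon/(2H)$, take $\delta$ from Lemma 3, and let $J=\lceil7T/\epsilon\rceil$. Add isolated vertices until all parts have the same size $N$, a polynomially bounded power of two with
$$N\ge\max\{1/\delta,\ 2H/\epsilon,\ 2HJ^2\}.\tag{1}$$
Identify each part with the field $\mathbb F$ of $N$ elements. Put
$$\rho=k/N,\qquad \Gamma=\mathbb F^{H+1},\qquad Q=|\Gamma|=N^{H+1}.$$
Then $\rho Q^h$ is a positive even integer for every $h\ge1$. We call the elements of $\Gamma$ *digits*. Two digits $\alpha=(\alpha_0,\dots,\alpha_H)$ and $\beta=(\beta_0,\dots,\beta_H)$ determine the label
$$\operatorname{lab}(\alpha,\beta)=\alpha_0+\beta_0+\sum_{j=1}^H\alpha_j\beta_j\in\mathbb F .$$
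For fixed $\alpha$, every label arises from exactly $Q/N$ digits $\beta$. The set of *points* is
$$P=\bigl\{(\omega,a,b)\in\mathcal E\times\Gamma^H\times\Gamma^H:\ \operatorname{lab}(a_h,b_h)=\omega_h\text{ for }h=1,\dots,H\bigr\}.$$
Its size $n=|\mathcal E|Q^{2H}/N^H$ is polynomial.

The *column order* $\prec$ sorts $P$ lexicographically by $(a_H,\dots,a_1)$. The *row order* sorts it by $(b_1,\dots,b_H)$. Ties are broken arbitrarily.

An *$h$-window* consists of the points with given digits $a_h,\dots,a_H$, and is an interval of the column order. An *$h$-band* consists of the points with given digits $b_1,\dots,b_h$, and is an interval of the row order. An *$h$-cell* is the intersection of an $h$-window and an $h$-band. Counting empty ones, there are $Q^{H+1}$ cells for each $h$. If the two ranks of a point are its coordinates, then cells are axis-parallel rectangles.

**Lemma 4.** *In the Yes case, $P$ can be covered by choosing, for every $h$, exactly $\rho Q^h$ of the $h$-cells in each $h$-window. This makes $H\rho Q^{H+1}$ cells in all. In the No case, for every $\mu\ge0$, any family of at most $\mu H\rho Q^{H+1}$ cells misses at least a fraction $e^{-\mu}-2\epsilon$ of $P$.*

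*Proof.* In the Yes case, choose the $h$-cells for which $\operatorname{lab}(a_h,b_h)$ is one of the $k$ chosen vertices of $V_h$. These cells cover $P$, and each $h$-window contains $Q^{h-1}\cdot kQ/N=\rho Q^h$ of them.

For the No case, let $\nu_v(\alpha,\beta)$ be $N$ if $\operatorname{lab}(\alpha,\beta)=v$, and 0 otherwise. This function has mean 1, and
$$\nu_v(\alpha,\beta)-1=\sum_{\chi\ne1}\chi(\operatorname{lab}(\alpha,\beta)-v),$$
where $\chi$ ranges over the nontrivial additive characters of $\mathbb F$. For each such $\chi$, the $N^H\times N^H$ matrix with entries $\chi(\sum_{j\ge1}\alpha_j\beta_j)$ has orthogonal rows, so its spectral norm is $N^{H/2}$. Fixing $\alpha_0$ and $\beta_0$, we see that each summand has norm $\|\cdot\|$ at most $N^{-H/2}$. Since $H\ge4$,
$$\|\nu_v-1\|\le N^{1-H/2}\le1/N\le\delta .\tag{2}$$

For $a,b\in\Gamma^H$, let $f_h(a,b)$ indicate that the $h$-cell with digits $a_h,\dots,a_H$ and $b_1,\dots,b_h$ is in the family. Then $\sum_h\mathbb Ef_h\le\mu H\rho$, and the fraction of $P$ that is missed equals
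$$\mathbb E_\omega\,\mathbb E_{a,b}\prod_{h=1}^H\nu_{\omega_h}(a_h,b_h)\bigl(1-f_h(a,b)\bigr).\tag{3}$$

For every $h$, every $v\in V_h$ and every value of $a_{h+1},\dots,a_H,b_1,\dots,b_{h-1}$, apply Lemma 3 to $\nu_v$ and to $f_h$ as a function of $(a_h,b_h)$. This defines functions $g_{h,v}(a,b)\in[0,1]$ that depend only on $a_h,\dots,a_H,b_1,\dots,b_h$. As functions of $(a_h,b_h)$ they satisfy, by (1) and (2),
$$\|\nu_v(1-f_h)-(1-g_{h,v})\|\le1/N+\eta\le\epsilon/H .\tag{4}$$

For $h=1,\dots,H$ in turn, replace the $h$-th factor of (3) by $1-g_{h,\omega_h}(a,b)$. To bound the effect of step $h$, fix $\omega$ and all digits other than $a_h$ and $b_h$.

- The factors with index $j<h$ take values in $[0,1]$ and do not depend on $b_h$.
- The terms $1-f_j$ with $j>h$ take values in $[0,1]$ and do not depend on $a_h$.
- The product $\prod_{j>h}\nu_{\omega_j}(a_j,b_j)$ is fixed and non-negative. Its mean over the fixed digits is 1.

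Thus the $h$-th factor is multiplied by this fixed product and by a function $u(a_h)w(b_h)$ with $0\le u,w\le1$. By (4), the step changes the expectation by at most $\epsilon/H$. Hence (3) is at least
$$\mathbb E_{a,b}\,\mathbb E_\omega\prod_h\bigl(1-g_{h,\omega_h}(a,b)\bigr)-\epsilon .$$

Here $(a,b)$ is independent of $\omega$, so Lemma 2 applies for each $(a,b)$. Since $\sum_v\nu_v=N$, we have
$$\mathbb E_{a,b}\sum_{h,v}g_{h,v}(a,b)\le N\sum_h\mathbb Ef_h\le\mu Hk .$$
By convexity, (3) is at least $e^{-\mu}-2\epsilon$. $\square$

## 5 From Rectangles to Identical Vehicles

An *$h$-track* is a union of $h$-cells, one from each $h$-window. It consists of $Q^{H-h+1}$ cells, so we give it the *weight* $1/(H\rho Q^h)$. Lemma 4 now has two consequences:

- In the Yes case, $P$ is covered by a family with $\rho Q^h$ $h$-tracks for each $h$.
- In the No case, tracks of total weight at most $\mu$ miss at least a fraction $e^{-\mu}-2\epsilon$ of $P$.

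We next describe tracks by a condition on consecutive points. For distinct $p,p'\in P$, let $\kappa(p,p')$ be the largest $h$ for which they lie in different $h$-windows. Let $\lambda(p,p')$ be the largest $h$ for which they lie in the same $h$-band. In both cases the value is 0 if there is no such $h$. Windows and bands are intervals, so the following holds.

> $(\ast)$ The value $\kappa(p,p')$ is the maximum of $\kappa$ over the consecutive pairs between $p$ and $p'$ in the column order. The value $\lambda(p,p')$ is the minimum of $\lambda$ over the consecutive pairs between them in the row order.

Given integers $0=D_0<D_1<\dots<D_H$, define
$$\Delta(p,p')=D_{\kappa(p,p')}+D_{\lambda(p,p')}.$$
In our instances, the detour needed to move from $p$ to $p'$ will be exponentially small in $\Delta(p,p')$. Call a set $X\subseteq P$ *$d$-cheap* if $\Delta(p,p')\ge d$ whenever $p,p'$ are consecutive members of $X$ in the column order.

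**Lemma 5.** *Let $1\le h\le H$.*

1. *Every $h$-track is $D_h$-cheap.*
2. *If $d>2D_{h-1}$, then every $d$-cheap set lies in an $h$-track.*
3. *If $d>D_h+D_{h-1}$, then every $d$-cheap set has at most $n/(NQ^h)$ points.*

*Proof.* Two points of an $h$-track have $\kappa\ge h$ or $\lambda\ge h$. This proves part 1.

Consecutive points of a $d$-cheap set $X$ that share an $h$-window have $\kappa\le h-1$, and hence $D_\lambda\ge d-D_{h-1}$. In part 2 this gives $\lambda\ge h$. So within each $h$-window, $X$ lies in one $h$-band.

In part 3 it gives $\lambda\ge h+1$. If $h<H$, then within each $h$-window $X$ lies in one $(h+1)$-band. A point of $X$ is therefore determined by $\omega$, $a$ and $b_{h+2},\dots,b_H$, and
$$|X|\le|\mathcal E|Q^{2H-h-1}=n/(NQ^h).$$
If $h=H$, then $X$ has at most one point in each of the $Q$ windows, and the same bound holds. $\square$

Now take $L$ copies of $P$, called *blocks* $1,\dots,L$. A *plan* consists of an *exit* $\tau\in\{1,\dots,L\}$ and a subset $X_i$ of block $i$ for each $i\le\tau$. It *covers* the points of these subsets. A plan is *weak* if every $X_i$ is $(\tau-i)$-cheap, and *strong* if every $X_i$ is $(\tau-i+2)$-cheap. We will construct instances in which vehicles can follow all strong plans and can follow only weak plans.

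Put $M_0=0$, and for $h\ge1$ set
$$M_h=\sum_{j=1}^h\rho Q^j,\qquad D_h=JM_h+1,\qquad L=J^2M_H,\qquad K=(J+1)M_H .\tag{5}$$
All these numbers are polynomially bounded, and $K$ is even.

**Lemma 6.** *In the Yes case, all $Ln$ points are covered by $K$ strong plans that come in pairs with equal exits. In the No case, for every $\mu\ge0$, any family of at most $\mu K$ weak plans misses at least a fraction $e^{-\mu}-3\epsilon$ of the points.*

*Proof.* In the Yes case, create two plans for each positive multiple $t$ of $2J$ with $t\le L+JM_H$, and give them the exit $\min(t,L)$. This makes $K$ plans. For each block $i$ and each $h$, exactly $\rho Q^h$ of them satisfy
$$JM_{h-1}\le t-i<JM_h .$$
In block $i$, assign to these plans the $h$-tracks of a cover of $P$, one each. Leave all other sets empty. Since $t-i+2\le D_h$, the plans are strong by Lemma 5(1).

In the No case we may assume $\mu\le T$. Fix a weak plan and classify its sets $X_i$ by the number $d=\tau-i$. Each value of $d$ occurs at most once. Note that $D_h-D_{h-1}\le J\rho Q^h+1$.

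- If $2D_{h-1}<d\le D_h+D_{h-1}$ for some $h$, then $X_i$ lies in an $h$-track by Lemma 5(2). There are at most $D_h-D_{h-1}$ such sets for each $h$. The total weight of all these tracks is at most
$$\sum_{h=1}^H\frac{J\rho Q^h+1}{H\rho Q^h}\le J+1 .$$
- If $D_h+D_{h-1}<d\le2D_h$ for some $h<H$, or if $d>D_h+D_{h-1}$ for $h=H$, then $|X_i|\le n/(NQ^h)$ by Lemma 5(3). There are at most $2J^2Q^h$ such sets for each $h$; for $h=H$ this follows from $L\le2J^2Q^H$. By (1), all these sets together have at most $2HJ^2n/N\le n$ points.
- The only remaining value is $d=0$, and its set has at most $n$ points.

Now sum over the plans. The sets of the last two kinds cover at most a fraction $2\mu K/L\le4\mu/J$ of all points. The tracks of the first kind have average weight per block at most
$$\mu K(J+1)/L=\mu(1+1/J)^2\le\mu+3\mu/J .$$
Apply Lemma 4 in each block and use convexity. The fraction missed by the plans is at least
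$$e^{-\mu-3\mu/J}-2\epsilon-4\mu/J\ \ge\ e^{-\mu}-2\epsilon-7T/J\ \ge\ e^{-\mu}-3\epsilon .\qquad\square$$

## 6 The TOARP in Planar Graphs

Put $\Lambda=(4Ln^2)^2$ and $R_i=\Lambda^{-i}$. We construct a grid with $n$ rows and $Ln+1$ columns. Its rows correspond to the points of $P$ in the row order. Call the space between two consecutive columns a *strip*. From left to right, the strips correspond to the points of block 1 in the column order, then to those of block 2, and so on.

- For each point $p$ of each block, the horizontal edge in its strip and its row has profit 1. All other edges have profit 0.
- Horizontal edges in block $i$ have length $R_i$.
- Vertical edges in the first and last column of a block have length 0.
- Consider the column between the strips of consecutive points $p_1,p_2$ of block $i$. Its edge between the consecutive rows of $p_3$ and $p_4$ has length $R_i\Lambda^{-D_{\kappa(p_1,p_2)}-D_{\lambda(p_3,p_4)}}$.

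Let $s$ be the top node of the first column. Put $z_i=n(R_1+\dots+R_i)$, with $z_0=0$, and $B=z_{L+1}$.

Let $p\prec p'$ belong to block $i$. Consider walks from the profitable edge of $p$ to that of $p'$ that stay between their two strips. By $(\ast)$, every such walk crosses a pair of consecutive rows with value $\lambda(p,p')$, in a column with value at most $\kappa(p,p')$. On the other hand, a walk can make all its vertical steps in a column with value $\kappa(p,p')$, and all pairs of rows that it crosses have value at least $\lambda(p,p')$. Therefore
$$\begin{aligned}&\text{every such walk has vertical length at least }R_i\Lambda^{-\Delta(p,p')},\\&\text{some such walk with no leftward step has vertical length at most }nR_i\Lambda^{-\Delta(p,p')}.\end{aligned}\tag{6}$$

**Lemma 7.** *The grid has the following properties.*

1. *The points of a strong plan with exit $\tau$ are collected by a walk of length at most $B$ from $s$ to the top node of the last column of block $\tau$.*
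2. *The points collected by a walk from $s$ of length at most $B$ are covered by one weak plan. Those collected by a closed walk from $s$ of length at most $2B$ are covered by two weak plans.*

*Proof.* For part 1, collect the points from left to right, using (6) inside the blocks. Changing rows between blocks is free. The horizontal length is $z_\tau$. There are at most $Ln$ moves inside blocks, each of vertical length at most $nR_i\Lambda^{-(\tau-i+2)}=nR_{\tau+2}$. Their total is at most $R_{\tau+1}\le B-z_\tau$.

For part 2, let $c=1$ for the first kind of walk and $c=2$ for the second. Let $\tau$ be the last block in which the walk collects a point. Every set is 0-cheap, so the points of block $\tau$ need no further argument, and we may assume $\tau\ge2$.

The walk crosses every strip of the blocks before $\tau$ at least $c$ times. These crossings use length $cz_{\tau-1}$. The length left for all other steps is at most
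$$c(B-z_{\tau-1})\le4nR_\tau<R_{\tau-1}.$$
Hence each of these strips is crossed exactly $c$ times: once on the way out and, if $c=2$, once on the way back. Moreover, the total vertical length is less than $R_{\tau-1}$.

Let $p,p'$ be collected consecutively in block $i<\tau$ during one of these passes. By (6), $R_i\Lambda^{-\Delta(p,p')}<R_{\tau-1}$. As $\Delta$ is an integer, $\Delta(p,p')\ge\tau-i$. So each pass gives a weak plan with exit $\tau$. $\square$

**Theorem 8.** *The TOARP with profits in $\{0,1\}$ and lengths written in binary has the coverage gap in undirected grid graphs with $s=l$, and in planar directed acyclic graphs. In both classes it is NP-hard to approximate within any constant smaller than $e/(e-1)$.*

*Proof.* Use the parameters (5). The grid has polynomial size, and its lengths have $O((L+D_H)\log\Lambda)$ bits.

In the undirected case take $l=s$, budget $2B$ and $K/2$ vehicles. By Lemma 7(1), two strong plans with the same exit give two walks with the same ends, and these join into one route. By Lemma 7(2), the points collected by $\mu K/2$ routes are covered by $\mu K$ weak plans. Lemma 6 gives the coverage gap with error $3\epsilon$, and $\epsilon$ was arbitrary.

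In the directed case, orient the horizontal edges to the right. Replace every column by two adjacent copies, the first directed upwards and the second downwards, joined by rightward arcs of length and profit 0. Place $s$ at the top left corner. Add a node $l$ above the grid. For each block, add an arc of length and profit 0 to $l$ from the top of the upward copy of its last column. This graph is planar and acyclic.

Take budget $B$ and $K$ vehicles. The walks of Lemma 7(1) become routes. Conversely, every route gives a walk from $s$ in the grid with the same length and the same collected points. Lemmas 6 and 7 again give the gap. $\square$

The exponential range of the lengths serves only to give all vehicles the same budget, as the next theorem shows.

**Theorem 9.** *For every $\epsilon>0$ there is a constant $H$ with the following property. If the vehicles have a common start and a common end but may have $H$ different budgets, then it is NP-hard to approximate the TOARP within $e/(e-1)-\epsilon$ in undirected grid graphs with polynomially bounded non-negative integer lengths.*

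*Proof.* Build the grid with $L=1$ and $D_h=2^h-1$ in place of (5), and let $l$ be a node of its last column. For each $h$, provide $\rho Q^h$ vehicles with budget $nR_1+n^2R_1\Lambda^{-D_h}$. By Lemma 5(1) and (6), each of them can collect any $h$-track.

Conversely, $\Lambda>n^2$ implies that such a vehicle crosses every strip exactly once and, by (6), collects a $D_h$-cheap set. Since $D_h>2D_{h-1}$, this set lies in an $h$-track. The tracks of all vehicles have total weight 1. Lemma 4 thus separates the fraction 1 from a fraction arbitrarily close to $1-1/e$. Multiplying by $\Lambda^{2D_H+1}$ makes all lengths and budgets polynomially bounded integers. $\square$

## 7 The TOP in the Euclidean Plane

In the plane we cannot choose the costs of vertical moves freely. However, a step with horizontal part $x>0$ and small vertical part $y$ is longer than $x$ by about $y^2/(2x)$. This has the same product form as the vertical lengths of Section 6.

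Keep the parameters (5) and the perfect square $\Lambda$. Define coordinates $\xi$ and $\zeta$ on $P$ as follows. Along the column order, $\xi$ starts at 0 and increases by $\Lambda^{D_{\kappa(p,p')}}$ between consecutive points $p,p'$. Along the row order, $\zeta$ starts at 0 and increases by $\Lambda^{-D_{\lambda(p,p')}/2}$. By $(\ast)$, any two points $p\prec p'$ with values $\kappa$ and $\lambda$ satisfy
$$\Lambda^{D_\kappa}\le\xi(p')-\xi(p)\le n\Lambda^{D_\kappa},\qquad \Lambda^{-D_\lambda/2}\le|\zeta(p')-\zeta(p)|\le n\Lambda^{-D_\lambda/2}.\tag{7}$$

Put $m=\Lambda^{L+D_H}$ and $\theta=2/(m^2+1)$. In this section the scale of block $i$ is $R_i=\theta\Lambda^{1-i}$. Let
$$s=(-1,0),\qquad l=(1-\theta,\ m\theta),\qquad B=2 .$$
Both $s$ and $l$ are at distance 1 from the origin. Place the point $p$ of block $i$ at $(-u,y)$, where
$$u=2\Lambda^{-i}-R_i\,\xi(p),\qquad y=R_i\,\zeta(p).$$
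Then $\Lambda^{-i}\le u\le2\Lambda^{-i}$ and $0\le y\le nR_i$. The blocks thus approach the origin from the left. All coordinates are rational and have polynomially many bits.

**Lemma 10.** *The points of every strong plan are collected by one route. The points collected by any route are covered by one weak plan.*

*Proof.* Define the *waste* of a path as its length minus the increase of the first coordinate from its start to its end. Waste is non-negative and additive. A segment with displacement $(x,y)$, where $x>0$, has waste
$$\frac{y^2}{x+\sqrt{x^2+y^2}}\le\frac{y^2}{2x}.$$
We need three estimates.

First, consider the segment from $p$ to $p'\succ p$ in block $i$. By (7) we have $|y|\le nx$, so the denominator above is at most $2nx$. Using (7) again,
$$\frac{R_i\Lambda^{-\Delta(p,p')}}{2n^2}\ \le\ \text{waste}\ \le\ n^2R_i\Lambda^{-\Delta(p,p')}.\tag{8}$$

Second, a segment from block $i$ to a later block has $x\ge\Lambda^{-i}/2$ and $|y|\le nR_i$. A segment from $s$ to any block has $x\ge1/2$ and $|y|\le nR_1$. In both cases, the choice of $m$ gives
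$$\text{waste}\le n^2\theta\Lambda R_1\le R_{L+2}.\tag{9}$$

Third, let $p=(-u,y)$ lie in block $i$. A path from $s$ to $p$ extends to a route if and only if its waste is at most
$$\operatorname{slack}(p)=1+u-|p-l| .$$
For $w=(-u,0)$ we have $|w-l|^2=(1+u)^2-2u\theta$ and $1\le|w-l|\le2$. Hence $1+u-|w-l|$ lies between $u\theta/2$ and $u\theta$, and so between $R_{i+1}/2$ and $2R_{i+1}$. Furthermore,
$$\bigl||p-l|-|w-l|\bigr|\le|y^2-2m\theta y|\le6nR_i/m\le R_{i+1}/4 .$$
Therefore
$$R_{i+1}/4\le\operatorname{slack}(p)\le3R_{i+1}.\tag{10}$$

Given a strong plan with exit $\tau$, start at $s$ and visit its points from left to right. There are at most $Ln$ segments. By (8) and (9), each has waste at most $n^2R_{\tau+2}$. The total is at most $R_{\tau+1}/4$, so by (10) the path extends to a route. If the plan has no points, the segment from $s$ to $l$ is a route.

Conversely, consider a route that collects at least one point. Shortcut it so that it joins its collected points by segments, in the order of their first visits. Let the last of them be $p^*$, in block $\tau$. By (10), the waste up to $p^*$ is at most $3R_{\tau+1}<R_\tau$.

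The first coordinate of a point in a block $i\le\tau$ differs from that of every other point by at least $R_\tau$. Reaching it from a point on its right would therefore waste more than $R_\tau$. Applied to $p^*$, this shows that all collected points lie in blocks $1,\dots,\tau$. Applied to each of them, it shows that they are collected from left to right.

Finally, let $p,p'$ be consecutive collected points of block $i$. By (8),
$$R_i\Lambda^{-\Delta(p,p')}\le6n^2R_{\tau+1}<R_\tau .$$
Hence $\Delta(p,p')\ge\tau-i$, and the collected points form a weak plan. $\square$

Lemmas 6 and 10, with $K$ vehicles, give the following theorem.

**Theorem 11.** *The Euclidean TOP with unit profits, distinct start and end points, and rational coordinates written in binary has the coverage gap. It is NP-hard to approximate within any constant smaller than $e/(e-1)$.*

Together with Theorem 1, Theorems 8 and 11 determine how much profit can be guaranteed with $\mu K$ vehicles, for every fixed $\mu\geq 1$ with $\mu K$ integral, in planar acyclic graphs and in the plane. Up to $\epsilon$, the greedy algorithm collects a fraction $1-e^{-\mu}$ of the optimum for $K$ vehicles, and collecting more is NP-hard. They also give a lower bound for minimizing the size of the fleet.

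**Corollary 12.** *In each of the three classes of Theorems 8 and 11, it is NP-hard to approximate within any constant factor the minimum number of routes that collect all the profit.*

*Proof.* Every single point belongs to a strong plan, so the minimum is finite in our instances. Given a constant $c\ge1$, use the coverage gap with $\epsilon<e^{-c}$. In the Yes case the given fleet collects everything. In the No case a fleet $c$ times as large misses some profit. $\square$
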